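# GRADIENT PROJECTION WITHOUT AN ERROR BOUND: POLYLOGARITHMIC COMPLEXITY IN FIXED DIMENSION FOR GENERAL CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing, over an arbitrary closed convex subset of $\Re^n$, a convex function whose gradient has a known Lipschitz constant. We assume that a minimizer exists, but we assume no error bound or growth condition. We show that the gradient projection algorithm, with nothing changed except its stepsizes, attains relative accuracy $\epsilon$ in $(n+\log(1/\epsilon))^{O(n)}$ iterations. The stepsizes are chosen adaptively from one residual norm per iteration, and no step is rejected. The distance from an iterate to any minimizer never exceeds twice its initial value. If the objective is strongly convex modulo a subspace of dimension $k$, then $n$ can be replaced by $k+1$, at the price of a factor polynomial in the corresponding condition number. Conversely, for fixed $n$, every deterministic stepsize rule that keeps the distance to the minimizer within a fixed multiple of its initial value needs $\Omega((\log(1/\epsilon)/\log\log(1/\epsilon))^n)$ iterations in the worst case. For such rules, the best possible power of $\log(1/\epsilon)$ is therefore of order $n$.

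**Key words.** gradient projection, convex constraints, error bound, adaptive stepsize, gradient flow, iteration complexity

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

We study the convex program

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal X, \tag{1.1}$$

where $\mathcal X\subseteq\Re^n$ is nonempty, closed, and convex. The function $f$ is convex and differentiable on $\Re^n$, and a scalar $L>0$ is known for which

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\quad\forall x,\ \forall y. \tag{1.2}$$

We assume that the set $\mathcal X^*$ of minimizers is nonempty. We write $f^*$ for the optimal value and $\phi(x)$ for the distance from $x$ to $\mathcal X^*$.

Starting from $x^0\in\mathcal X$, the gradient projection algorithm [Gol64], [LeP66] generates

$$x^{r+1}=[x^r-\alpha_r\nabla f(x^r)]^+, \tag{1.3}$$

where $[\cdot]^+$ is the orthogonal projection onto $\mathcal X$. For $\epsilon\in(0,1/2]$, call $x\in\mathcal X$ *$\epsilon$-optimal* if $f(x)-f^*\le\epsilon L\phi(x^0)^2$. The constant stepsize $1/L$ produces such a point in $O(1/\epsilon)$ iterations.

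Much faster convergence has traditionally been derived from an error bound. Luo and Tseng [LuT93] treated the case in which $\mathcal X$ is polyhedral and

$$f(x)=g(Ex)+\langle q,x\rangle, \tag{1.4}$$

with $g$ strongly convex and $\nabla g$ Lipschitz continuous. They bounded $\phi$ locally by a multiple of a projection residual, and deduced linear convergence for a class of algorithms that contains (1.3). They closed by asking about general convex constraints and about the dependence of the rate on $n$.

The error bound itself does not survive general convex constraints. Take $f(x)=x_2$ and $\mathcal X=\{x\in\Re^2\mid x_2\ge x_1^4\}$. At $x=(\tau,\tau^4)$ with $\tau>0$, the residual $\|x-[x-\nabla f(x)]^+\|$ is at most $4\tau^3$, while $\phi(x)\ge\tau$. A flatter boundary defeats every Hölderian bound as well. Extensions beyond the polyhedral case accordingly require further hypotheses, such as strict complementarity or quadratic growth [ZhS17], [DrL18].

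This leaves the question for which the error bound was introduced: how fast can (1.3) converge? Without any growth condition, the best bounds known to us are polynomial in $1/\epsilon$. Long steps taken on a fixed schedule give $O(\epsilon^{-0.787})$ iterations, both without constraints [AlP25], [GSW25] and with them [BoA25]. Davis, Drusvyatskiy, and Jiang [DDJ24] obtained a nearly linear rate with adaptive stepsizes. Their result, the closest one to ours, is local and concerns unconstrained problems with fourth-order growth and additional smoothness and rank conditions. For linear programs, Cole, Hertrich, Tao, and Végh [CHTV24] gave a different first-order method whose complexity is polylogarithmic in $1/\epsilon$ and polynomial in the dimensions and in condition measures of the constraint matrix.

We prove an upper bound that needs no growth condition, and a lower bound of the same form.

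First, we give a stepsize rule under which (1.3) finds an $\epsilon$-optimal point of *every* problem (1.1)–(1.2) in

$$(n+\log(1/\epsilon))^{O(n)}$$

iterations (Theorem 4.3). The constant in the exponent is absolute. More generally, suppose that there are a subspace $\mathcal V$ of dimension $k$ and a scalar $\sigma\in(0,L]$ with

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\sigma\,\mathrm{dist}(x-y,\mathcal V)^2\quad\forall x,y\in\mathcal X. \tag{1.5}$$

Then $(L/\sigma)^3(k+1+\log(1/\epsilon))^{O(k+1)}$ iterations suffice, whatever the value of $n$. Condition (1.5) always holds with $\mathcal V=\Re^n$ and $\sigma=L$. For (1.4), it holds with $\mathcal V$ equal to the null space of $E$.

Second, we show that the exponent must grow linearly with $n$ (Theorem 5.1). This applies to every deterministic stepsize rule that, like ours, keeps the distance to the minimizer within a fixed multiple of its initial value. In particular, when $n\ge2$, no such rule has a linear rate that depends on the dimension alone.

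Adaptivity is essential for the upper bound. With predetermined stepsizes and $f(x)=\lambda x^2/2$ on $\Re$, we have $x^r=p(\lambda)x^0$ for a polynomial $p$ of degree $r$ with $p(0)=1$. Bernstein's inequality, applied to $\tau p(\tau^2)$, gives $\max_{0\le\lambda\le1}\lambda p(\lambda)^2\ge(2r+1)^{-2}$.

Our results concern the power of the iteration (1.3). Cutting plane methods, which are free to choose their directions, have a better dependence on both $n$ and $\epsilon$ [NeY83]. Our constants are also very large, and we do not propose the rule for practical use.

Section 2 collects facts about single steps and about the gradient flow. Section 3 introduces the stepsize rule and estimates its accuracy. In §4 we count its iterations, in §5 we prove the lower bound, and in §6 we discuss what remains open. Norms of vectors are Euclidean, norms of matrices are spectral, and $\log$ has base 2.

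## 2. Technical preliminaries

Dividing $f$ by $L$ and multiplying the stepsizes by $L$ leaves the iterates unchanged. We therefore take $L=1$, except in the statements of Theorem 4.3 and its corollaries.

For $x\in\mathcal X$, let $\mathcal N(x)$ be the normal cone to $\mathcal X$ at $x$, and put

$$A(x)=\nabla f(x)+\mathcal N(x),\qquad s(x)=\min_{v\in A(x)}\|v\|.$$

We call $s(x)$ the *slope* at $x$. It vanishes on $\mathcal X^*$. The mappings $\mathcal N$ and $A$ are monotone, and

$$f(y)-f(x)\ge\langle\nabla f(x),y-x\rangle\ge\langle v,y-x\rangle\quad\forall y\in\mathcal X,\ \forall v\in A(x). \tag{2.1}$$

Each projection supplies a normal vector, and hence a computable upper bound on the slope.

**LEMMA 2.1.** *For $x\in\mathcal X$ and $\alpha>0$, let*

$$z=[x-\alpha\nabla f(x)]^+,\qquad d=(x-z)/\alpha,\qquad v=d+\nabla f(z)-\nabla f(x). \tag{2.2}$$

*Then the following hold for every $y\in\mathcal X$.*

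(a) *$v\in A(z)$, $\|d\|\le s(x)$, and $\|v\|\le\max\{1,\alpha\}\|d\|$.*

(b) *$\langle d,y-z\rangle\le f(y)-f(x)+\alpha s(x)\|d\|$.*

(c) *If $\alpha\le1$, then $\|v\|\le s(y)+2\|x-y\|/\alpha$.*

*Proof.* The definition of $z$ gives $d-\nabla f(x)\in\mathcal N(z)$. Hence $v\in A(z)$, and

$$\langle d,y-z\rangle\le\langle\nabla f(x),y-x\rangle+\langle\nabla f(x),x-z\rangle.$$

Applying (2.1) to both terms proves (b). Taking $y=x$ in (b) gives $\|d\|\le s(x)$.

Put $\Delta=\nabla f(x)-\nabla f(z)$. Cocoercivity of $\nabla f$ [Nes04, Thm. 2.1.5] states that $\|\Delta\|^2\le\langle\Delta,\alpha d\rangle$, or equivalently $\|\Delta-\alpha d/2\|\le\alpha\|d\|/2$. Thus $\|v\|\le(|1-\alpha/2|+\alpha/2)\|d\|$, which completes (a).

For $\alpha\le1$, cocoercivity also makes $x\mapsto[x-\alpha\nabla f(x)]^+$ nonexpansive. By (a), this mapping moves $y$ by at most $\alpha s(y)$. So $\alpha\|d\|\le\alpha s(y)+2\|x-y\|$, and (c) follows. □

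We compare the iterates with the gradient flow. The next lemma is [Bre73, Thms. 3.1 and 3.2], applied to the sum of $f$ and the indicator function of $\mathcal X$.

**LEMMA 2.2.** *For each $x\in\mathcal X$, there is a unique Lipschitz curve $u(x,\cdot):[0,\infty)\to\mathcal X$ with $u(x,0)=x$ and $-\dot u\in A(u)$ almost everywhere. The slope $s(u(x,t))$ is nonincreasing in $t$ and equals $\|\dot u(x,t)\|$ almost everywhere. For all $y\in\mathcal X$ and $t>0$,*

$$\|u(x,t)-u(y,t)\|\le\|x-y\|,\qquad f(x)-f(u(x,t))=\int_0^t s(u(x,\tau))^2\,d\tau,$$

*and*

$$s(u(x,t))\le s(y)+\|x-y\|/t. \tag{2.3}$$

The following estimate is of the kind used for time discretizations of gradient flows (cf. [NSV00]). It puts no restriction on the stepsizes, and the errors of individual steps add in squares.

**LEMMA 2.3.** *Let $x^0,\dots,x^r\in\mathcal X$ satisfy (1.3) with positive stepsizes. Choose $G_i\ge s(x^i)$, and put $t=\sum_{i<r}\alpha_i$ and $Q=\sum_{i<r}\alpha_i^2G_i^2$.*

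(a) *For every $y\in\mathcal X$, $\ \|x^r-y\|\le\|x^0-y\|+t\,s(y)+\sqrt Q$.*

(b) *If also $G_i\ge s(x^0)$ for all $i$, then $\|x^r-u(x^0,t)\|\le\sqrt{2Q}$.*

*Proof.* Consider one step, in the notation (2.2), with $G\ge s(x)$. By Lemma 2.1(b) and (2.1),

$$\begin{aligned}\|z-y\|^2&=\|x-y\|^2+2\alpha\langle d,y-z\rangle-\alpha^2\|d\|^2\\&\le\|x-y\|^2+2\alpha s(y)\|x-y\|+\alpha^2G^2\\&\le(\|x-y\|+\alpha s(y))^2+\alpha^2G^2.\end{aligned}$$

Part (a) follows by induction, since $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$ for $a,b\ge0$.

For (b), let $\xi$ be the piecewise linear interpolant of the iterates, so that $\xi=x-\tau d$ at time $\tau\in[0,\alpha]$ into the step. Let $u$ be the flow from $x^0$ at the same total time. Then $\|\dot u\|\le G$. By (2.1) and Lemma 2.1(b), almost everywhere,

$$\begin{aligned}\langle\dot u,u-\xi\rangle&\le f(x)-f(u)+\tau G\|d\|,\\ \langle d,u-\xi\rangle&\le f(u)-f(x)+\alpha G\|d\|-(\alpha-\tau)\|d\|^2.\end{aligned}$$

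The left-hand sides add up to the derivative of $\frac12\|u-\xi\|^2$. During the step, $\|u-\xi\|^2$ therefore grows by at most $\alpha^2(3G\|d\|-\|d\|^2)$. This is at most $2\alpha^2G^2$, because $\|d\|\le G$. □

The dimension enters only through the following instance of the polynomial bound for spherical codes [DGS77].

**LEMMA 2.4.** *Let $w_1,\dots,w_m$ be unit vectors in a Euclidean space of dimension $k\ge1$. If $\langle w_i,w_j\rangle\le1/(3k)$ whenever $i\ne j$, then $m\le3k$.*

*Proof.* Put $\eta=1/(3k)$ and $c_{ij}=\langle w_i,w_j\rangle$. The matrix $(c_{ij})$ is positive semidefinite, with trace $m$ and rank at most $k$. Hence $\sum c_{ij}\ge0$ and $\sum c_{ij}^2\ge m^2/k$, so

$$\frac{2m^2}{3k}\le\sum_{i,j}(c_{ij}+1)(c_{ij}-\eta)\le2m.$$

The last inequality holds because the terms with $i\ne j$ are nonpositive. □

## 3. A recursive stepsize rule

A long step along a narrow valley lands on a steep wall. Our rule restores a small residual by calling itself, and the nested call may in turn take long steps. Alternating long steps with corrective ones is the idea behind [DDJ24]. Nested versions appear in the integration of stiff differential equations [GeK03], and geometrically decreasing stepsizes are classical in subgradient methods [Gof77]. What we shall show in §4 is that convexity alone bounds the depth of the nesting.

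Fix an integer $P\ge4000$, and set

$$\delta=P^{-2},\qquad K=P^3,\qquad N=P^{22},\qquad M=K\sqrt N=P^{14},\qquad\theta=P^{-32}. \tag{3.1}$$

The algorithm keeps the current iterate $x$, a vector $v\in A(x)$, and the *residual* $\nu=\|v\|\ge s(x)$. The operation STEP$(\alpha)$ replaces $(x,v)$ by the pair $(z,v)$ of (2.2). The *time* used by any part of the computation is the sum of its stepsizes, including those in nested calls.

```
REDUCE(Γ, T):
  while ν > Γ and this call has used time < T:            [a stage]
      γ := ν
      while ν > (1−δ)γ and this call has used time < T:   [a sweep]
          α := θ(1+t), where t is the time used so far by this stage
          repeat 2P times:                                [a block]
              repeat
                  STEP(α);  REDUCE(Kγ, Mα)
              until this block has used time ≥ Nα
              α := α/2
          STEP(θ)
```

The iterate changes only through STEP, so the procedure generates a single sequence of the form (1.3). Its decisions depend only on the residuals. When $\mathcal X=\Re^n$, these are the gradient norms.

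We call $\gamma$ the *level* of its stage. A step is an *own* step of a stage (and of the corresponding sweep, block, or call) if it is not made inside a nested call. An own step of size $\alpha$ in a stage of level $\gamma$ has *weight* $(K\gamma\alpha)^2$. The weight of a part of the computation is the sum of the weights of all its steps, nested ones included. Note that every stage nested in a stage of level $\gamma$ has level greater than $K\gamma$.

A call is *trivial* if $\nu\le\Gamma$ on entry, in which case it does nothing. A call is *admissible* if $\Gamma>0$, $1\le T\le2^P$, and $\nu\le T\Gamma$ on entry.

**LEMMA 3.1.** *Consider an admissible call, entered with iterate $\bar x$ and residual $\bar\nu$. Fix any $y\in\mathcal X$, and put*

$$\rho=\|\bar x-y\|+Ts(y)+\bar\nu.$$

*The call terminates and has the following properties.*

(a) *Every nontrivial call nested in it is admissible. Every step made during it starts with $\nu\le K\gamma$, where $\gamma$ is the level of the stage owning that step.*

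(b) *It uses time at most $2T$ and has at most $3P^{37}$ own steps.*

(c) *Its weight is at most $\rho^2/(100N)$.*

(d) *It returns with $\nu\le\max\{\Gamma,\,8P^2\rho/T\}$.*

*Proof.* We use induction on $\lfloor T\rfloor$, so we may assume the lemma for admissible calls whose second argument is at most $T/2$. For steps satisfying (a), Lemma 2.3 applies with $Q$ equal to their total weight. We treat in turn a sweep, a stage, and the whole call.

*One sweep.* Consider a sweep of level $\gamma$ that begins at stage time $t$ with $\nu\le2\gamma$. Since $t<T$, we have $1+t\le2T$. For $j=1,\dots,2P$, let block $j$ start at $z_j$ and use time $\tau_j$. Put

$$\alpha_j=2^{1-j}\theta(1+t),\qquad\ell_j=K\gamma\alpha_j,\qquad y_j=u(z_j,\tau_j),\qquad y_0=z_1.$$

We claim that every call made directly by block $j$ returns with $\nu\le K\gamma$, uses time at most $2M\alpha_j$, and has weight at most $\ell_j^2$. We prove this in the order in which the calls occur.

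Suppose that the claim has held so far. Then every own step so far has started with $\nu\le K\gamma$. Block $j$ has at most $N$ own steps, so its accumulated weight is at most $2N\ell_j^2$. By Lemma 2.3(b), the iterate $x$ reached at time $\tau$ into this block satisfies

$$\|x-u(z_j,\tau)\|\le2\sqrt N\ell_j. \tag{3.2}$$

Applied to the preceding block, this gives $\|z_j-y_{j-1}\|\le4\sqrt N\ell_j$, which also holds for $j=1$. A completed block has $\tau_j\ge N\alpha_j$, so (2.3) yields

$$s(y_j)\le s(y_{j-1})+4K\gamma/\sqrt N=s(y_{j-1})+4P^{-8}\gamma. \tag{3.3}$$

Since $s(y_0)\le2\gamma$, all the points $y_j$ defined so far have slope at most $3\gamma$.

Now consider the next call, made at time $\tau$ into block $j$. We may assume that it is nontrivial. Lemma 2.1(a) then shows that $\alpha_j>1$ and that the residual on entry is at most $\ell_j$. Moreover,

$$1\le M\alpha_j\le P^{-18}(1+t)\le T/2. \tag{3.4}$$

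Hence the call is admissible and the induction hypothesis applies. Use the comparison point $y'=u(y_{j-1},\tau)$. Its slope is at most $3\gamma$. By (3.2) and nonexpansiveness of the flow, it lies within $6\sqrt N\ell_j$ of the current iterate. The corresponding value $\rho'$ of $\rho$ satisfies

$$\rho'\le6\sqrt N\ell_j+3M\alpha_j\gamma+\ell_j\le10\sqrt N\ell_j=10M\alpha_j\gamma.$$

Parts (b) and (c) give the claimed time and weight. Part (d) gives $\nu\le\max\{K\gamma,80P^2\gamma\}=K\gamma$. This proves the claim.

It follows that $N\alpha_j\le\tau_j\le(N+1+2M)\alpha_j\le2N\alpha_j$. The sweep therefore ends at a stage time $t^+$ with

$$1+P^{-10}\le\frac{1+t^+}{1+t}\le1+5P^{-10}. \tag{3.5}$$

Apply Lemma 2.1(c) to its last step, with the point $y_{2P}$. Using (3.2), (3.3), and $1+t\le2^{P+1}$, we find that the final residual $\nu^+$ satisfies

$$\begin{aligned}\nu^+&\le s(y_{2P})+4\sqrt N\ell_{2P}/\theta\\&\le s(y_1)+8P^{-7}\gamma+16P^{14}2^{-P}\gamma\le s(y_1)+9P^{-7}\gamma.\end{aligned}\tag{3.6}$$

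*One stage.* Let a stage of level $\gamma$ start at $a$, so that $s(a)\le\gamma$. Suppose that its sweeps so far have begun with $\nu\le2\gamma$, as the first one does. Up to stage time $t'$, its own stepsizes are at most $\theta(1+t')$ and sum to at most $t'$. Each nested call weighs no more than the own step preceding it. Thus the accumulated weight $Q(t')$ and the current iterate $x$ satisfy

$$Q(t')\le2P^{-26}\gamma^2(1+t')^2,\qquad\|x-u(a,t')\|\le2P^{-13}\gamma(1+t'), \tag{3.7}$$

the second inequality by Lemma 2.3(b).

For the sweep beginning at time $t$, we have $\tau_1\ge P^{-10}(1+t)$. By (2.3) and (3.7), $s(y_1)\le s(u(a,t))+2P^{-3}\gamma$. Together with (3.6), this gives

$$\nu^+\le s(u(a,t))+\delta\gamma\le2\gamma. \tag{3.8}$$

So all sweeps begin with $\nu\le2\gamma$, and the preceding estimates hold throughout the stage. Another sweep begins only if $\nu^+>(1-\delta)\gamma$. Therefore

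$$s(u(a,t))\ge(1-2\delta)\gamma\quad\text{if the sweep beginning at }t\text{ is not the last in its stage.} \tag{3.9}$$

By (3.5) and $1+t\le2^{P+1}$, a stage has at most $P^{11}$ sweeps.

*The whole call.* The levels of successive stages decrease by a factor of $1-\delta$ or less, and they lie in $(\Gamma,2^P\Gamma]$. There are thus at most $P^3$ stages, and the call terminates. A sweep has at most $2PN+1\le3P^{23}$ own steps. The last sweep begins before time $T$ and uses time at most $5P^{-10}(1+T)\le T$. This proves (a) and (b).

We next show, by induction over the stages, that a stage of level $\gamma$ and total time $\hat t$ satisfies

$$\gamma(1+\hat t)\le4\rho. \tag{3.10}$$

If this holds for the earlier stages, then by (3.7) their combined weight is at most

$$P^3\cdot32P^{-26}\rho^2\le\rho^2/(100N). \tag{3.11}$$

By Lemma 2.3(a), the starting point $a$ of the current stage then obeys $\|a-y\|\le\|\bar x-y\|+Ts(y)+\rho$. Let $t$ be the starting time of its next-to-last sweep, or $t=0$ if it has only one sweep. By (3.9) and (2.3),

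$$(1-2\delta)\gamma t\le Ts(y)+\|a-y\|.$$

Since $\gamma\le\bar\nu$, two applications of (3.5) give

$$\gamma(1+\hat t)\le\frac{(1+5P^{-10})^2}{1-2\delta}\bigl(\bar\nu+Ts(y)+\|a-y\|\bigr)\le\frac54\cdot3\rho.$$

This proves (3.10). The estimate (3.11) now applies to all the stages, which proves (c).

Finally, suppose that the call returns with $\nu>\Gamma$. It has then used time at least $T$. Let $\gamma$ be its last level. Summing (3.10) over the geometrically decreasing levels gives $T\le4\rho/(\delta\gamma)$. By (3.8), $\nu\le2\gamma\le8P^2\rho/T$, proving (d). □

## 4. Convergence and complexity

Lemma 3.1 makes no use of the dimension, and by itself it yields only a bound polynomial in $T$. We now show that a stage makes a nontrivial nested call only after traveling along an almost straight line. Monotonicity then forces the directions of nested stages to be almost orthogonal or obtuse.

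**LEMMA 4.1.** *Assume (1.5). Let a stage of an admissible call start with the pair $(a,v)$, and let $\gamma=\|v\|$. Suppose that one of its sweeps makes a nontrivial call REDUCE$(K\gamma,T')$. Then this sweep is not the first in the stage. If $t$ is the stage time at which the preceding sweep began, then:*

(a) *$t\ge P^{17}T'$;*

(b) *every iterate $x$ generated during the current sweep satisfies $\|(a-x)/t-v\|\le3\gamma/P$;*

(c) *if $t\ge2P^2/\sigma$, then $\mathrm{dist}(v/\gamma,\mathcal V)\le4/P$.*

*Proof.* A nontrivial call follows a step of size greater than 1. The current sweep therefore began after stage time $P^{32}-1$. So it is not the first, and (3.5) gives $t\ge1$. Again by (3.5), every stage time $t'$ during the current sweep satisfies

$$0\le t'-t\le22P^{-10}t,\qquad1+t'\le3t. \tag{4.1}$$

Now (3.4) gives $T'\le3P^{-18}t$, which proves (a).

Let $b=u(a,t)$. By (3.9), the speed of the flow on $[0,t]$ lies between $(1-2\delta)\gamma$ and $\gamma$. Hence $\|a-b\|\le\gamma t$, and

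$$\langle v,a-b\rangle\ge f(a)-f(b)\ge(1-2\delta)^2\gamma^2t.$$

Expanding the square yields

$$\|(a-b)/t-v\|\le\sqrt{8\delta}\,\gamma=\sqrt8\,\gamma/P. \tag{4.2}$$

By (3.7) and (4.1), $\|x-b\|\le(6P^{-13}+22P^{-10})\gamma t$. This and (4.2) prove (b).

Let $w$ be the element of least norm in $A(b)$, so that $\|w\|\le\gamma$. By (1.5) and monotonicity of the normal cone,

$$\sigma\,\mathrm{dist}(a-b,\mathcal V)^2\le\langle v-w,a-b\rangle\le2\gamma^2t.$$

If $t\ge2P^2/\sigma$, then $\mathrm{dist}((a-b)/t,\mathcal V)\le\gamma/P$, and (4.2) gives (c). □

**LEMMA 4.2.** *Assume (1.5) and $P\ge15k$. Let $C_1,\dots,C_m$ be nontrivial calls such that $C_1$ is admissible and each $C_{i+1}$ is made directly by $C_i$. Then*

$$m\le3k+1+e,\qquad\text{where } e=\left\lceil\frac{\log(1/\sigma)}{17\log P}\right\rceil.$$

*Proof.* Let $T_i$ be the second argument of $C_i$. For $i<m$, let $a_i,v_i,\gamma_i,t_i$ be the data of Lemma 4.1 for the sweep that calls $C_{i+1}$. Then $T_i>t_i\ge P^{17}T_{i+1}$ and $T_m\ge1$, so $t_i\ge P^{17(m-i)}$.

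Let $I$ be the set of indices $i$ with $1\le i\le m-1-e$. For $i\in I$, we have $t_i\ge P^{17}/\sigma$. By Lemma 4.1(c), the unit vector $v_i/\gamma_i$ lies within $4/P$ of $\mathcal V$. If $k=0$, then $I$ is empty and we are done.

Otherwise, take $i<j$ in $I$. The point $a_j$ is generated during the sweep that calls $C_{i+1}$. Thus $p=(a_i-a_j)/t_i$ satisfies $\|p-v_i\|\le3\gamma_i/P$. Monotonicity of $A$ gives

$$\langle v_j,p\rangle\le\langle v_i,p\rangle\le2\gamma_i^2.$$

Since $\gamma_j>K\gamma_i$, it follows that

$$\left\langle\frac{v_i}{\gamma_i},\frac{v_j}{\gamma_j}\right\rangle\le\frac2K+\frac3P\le\frac4P.$$

Project these unit vectors onto $\mathcal V$ and normalize them. The resulting vectors have pairwise inner products at most

$$\frac{4/P+16/P^2}{1-16/P^2}\le\frac5P\le\frac1{3k}.$$

Lemma 2.4 gives $|I|\le3k$. □

A *cycle with parameter $P$* consists of STEP$(1)$ followed by REDUCE$(2^{-P}\nu,\,2^P)$, where $\nu$ is the residual after the first step. For general $L$, the cycle is applied to $f/L$.

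**THEOREM 4.3 (polylogarithmic complexity).** *Consider (1.1)–(1.2) with $\mathcal X^*\ne\emptyset$. Let a cycle with parameter $P\ge4000$ start at $x^0\in\mathcal X$.*

(a) *The cycle terminates, and its last iterate $x$ satisfies*

$$s(x)\le2^{-P/2}L\phi(x^0),\qquad f(x)-f^*\le2^{-P/2}L\phi(x^0)^2.$$

(b) *All its iterates satisfy $\|x^r-x^*\|\le(1+P^{-11})\|x^0-x^*\|$ for every $x^*\in\mathcal X^*$.*

(c) *If (1.5) holds and $P\ge15k$, the cycle has at most $(L/\sigma)^3P^{114(k+1)}$ iterations.*

*In particular, with $P=\max\{4000,\,15n,\,\lceil2\log(1/\epsilon)\rceil\}$, gradient projection finds an $\epsilon$-optimal point in at most $P^{114(n+1)}$ iterations, with no further assumption on $f$ or $\mathcal X$.*

*Proof.* Take $L=1$. Fix $x^*\in\mathcal X^*$, and let $D=\|x^0-x^*\|$. The first step does not increase the distance to $x^*$, and Lemma 2.1(c) shows that it leaves $\nu\le2D$. If $\nu=0$, the cycle ends at a minimizer. Otherwise the call is admissible, and Lemma 3.1 applies with $y=x^*$ and $\rho\le3D$.

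By Lemmas 2.3(a) and 3.1(c), every iterate lies within $D+3D/(10\sqrt N)$ of $x^*$. This proves (b). By Lemma 3.1(d), the final residual is at most $24P^22^{-P}D$. Then (2.1) and (b) give $f(x)-f^*\le48P^22^{-P}D^2$. Choosing $x^*$ nearest to $x^0$ proves (a).

Each call has at most $3P^{37}$ own steps, and makes at most one direct call per own step. If $m$ is the greatest depth of nontrivial calls, the number of iterations is at most

$$1+\sum_{j=1}^m(3P^{37})^j\le P^{38m}\le P^{114k+76}\sigma^{-38/17},$$

by Lemma 4.2. This proves (c). The last assertion is the case $\mathcal V=\Re^n$, $\sigma=L$. □

For the objective functions of [LuT93], we obtain a bound in which neither the constraint set nor the linear term appears.

**COROLLARY 4.4.** *Let $f$ have the form (1.4), where $g$ is $\sigma_g$-strongly convex and $\nabla g$ is $L_g$-Lipschitz. Let $E\ne0$ have nullity $k$ and least positive singular value $\mu$. Put $L=L_g\|E\|^2$ and $\kappa=L/(\sigma_g\mu^2)$. For every $q$ and every closed convex $\mathcal X$ with $\mathcal X^*\neq\emptyset$, a suitable cycle finds an $\epsilon$-optimal point in $\kappa^3(k+1+\log(1/\epsilon))^{O(k+1)}$ iterations.*

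*Proof.* Condition (1.5) holds with $\mathcal V=\ker E$ and $\sigma=\sigma_g\mu^2$. Take $P=\max\{4000,15k,\lceil2\log(1/\epsilon)\rceil\}$. □

Neither the accuracy nor the quantities in (1.5) need to be known in advance.

**COROLLARY 4.5.** *Under the assumptions of Theorem 4.3, run cycles with $P=4000,4001,\dots$ in succession. Then $\{x^r\}$ converges to a point $x^\infty\in\mathcal X^*$. Let $k$ be any integer for which (1.5) holds, for example $k=n$, and put $\beta=1/(114k+115)$. There are $c,C>0$, depending on the problem and on $x^0$, such that*

$$\min_{i\le r}f(x^i)-f^*\le C\exp(-cr^\beta)\quad\forall r.$$

*If in addition $\phi(x)\le C'(f(x)-f^*)^p$ for all $x\in\mathcal X$ near $x^\infty$, for some $C',p>0$, then $\|x^r-x^\infty\|$ satisfies a bound of the same form.*

*Proof.* The product $\prod_{P\ge4000}(1+P^{-11})$ is less than 2, and its tails tend to 1. By Theorem 4.3, the iterates are bounded, and the endpoints of the cycles have a cluster point $x^\infty\in\mathcal X^*$. Theorem 4.3(b), with $x^*=x^\infty$, then gives convergence of the whole sequence.

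Only finitely many cycles have $P<15k$. The cycles up to parameter $P$ therefore contain $O(P^{114k+115})$ iterations, and the last of them ends with objective error $O(2^{-P/2})$. This proves the first estimate.

If $\bar x$ is the endpoint of a cycle, all later iterates lie within $2\phi(\bar x)$ of the minimizer nearest to $\bar x$. They therefore lie within $4\phi(\bar x)$ of $x^\infty$, which proves the second estimate. □

By the Łojasiewicz inequality, the additional hypothesis holds whenever $f$ and $\mathcal X$ are semialgebraic. This includes convex quadratic objectives under semidefinite constraints, without strict complementarity.

## 5. A lower bound

A *deterministic stepsize rule* chooses $\alpha_r\ge0$ as an arbitrary function of $n$, $L$, $\epsilon$, and the history $(x^i,f(x^i),\nabla f(x^i))_{i\le r}$. Its memory and computation are unrestricted. We show that such a rule cannot avoid an exponent of order $n$ while keeping its iterates within a fixed multiple of the initial distance to the minimizer. The proof uses a resisting oracle in the sense of [NeY83].

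**THEOREM 5.1 (lower bound).** *Fix $n\ge1$ and $R\ge1$. There is an $\epsilon_0>0$, depending only on $n$ and $R$, with the following property. Let $\epsilon<\epsilon_0$, and put*

$$S=\left\lfloor\left(\frac{\ln(1/\epsilon)}{5n(2n+1)3^n\ln\ln(1/\epsilon)}\right)^{n}\right\rfloor.$$

*For every deterministic stepsize rule, there are a starting point and a strongly convex $C^\infty$ function $f$, with $L=1$ and minimizer $x^*$ on $\mathcal X=\Re^n$, such that the following holds. If $r<S$ and $x^r$ is $\epsilon$-optimal, then $\|x^j-x^*\|>R\|x^0-x^*\|$ for some $j\le r$.*

*Proof.* Throughout, $\epsilon$ is sufficiently small in terms of $n$ and $R$. Put

$$\omega=\epsilon^{1/((2n+1)3^n)},\qquad\rho_i=\omega^{n-i}\quad(0\le i\le n),$$

$$m_n=1,\qquad m_i=m_{i+1}^3\,\omega^{-2n-1}\quad(1\le i<n).$$

Then $m_1\le\epsilon^{-1/6}$. We use the coordinates $y_i=m_ix_i$, and write $|y|_i$ for the Euclidean norm of $(y_i,\dots,y_n)$. The function will be

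$$f(x)=\frac{F(y)}{2m_1^2},\qquad F(y)=\frac12\|y\|^2+\sum_{i=1}^nB_i(y_i,\dots,y_n),$$

and the starting point will be $x^0=(0,\dots,0,1)$. Define $h_i(y)=y_i+\partial B_i/\partial y_i$.

*Construction.* For each $i$, fix a $C^\infty$ function $\psi_i(y_i,\dots,y_n)$ with compact support in the open unit ball and with $\partial\psi_i/\partial y_i=1$ at the origin. Let $C_0\ge1$ bound the norms of the gradients and Hessians of these functions. Put $\eta=1/(4C_0nS)$.

Start with $B_i=0$. When $y^r$ is produced, for $r=0,\dots,S-1$, set

$$d_i^r=\min\Bigl\{\rho_i,\ \min_{j<r}|y^r-y^j|_i\Bigr\},\qquad d_i^0=\rho_i.$$

If $d_i^r>0$, add to $B_i$ the function

$$\pm\eta\,(d_i^r)^2\,\psi_i\bigl((y_i-y_i^r,\dots,y_n-y_n^r)/d_i^r\bigr),$$

taking the sign of the current value of $h_i(y^r)$, or plus if that value is zero. After doing this for all $i$, report $f(x^r)$ and $\nabla f(x^r)$ to the rule.

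Each added function vanishes near all earlier iterates. The final $f$ is therefore consistent with all reports, and

$$|h_i(y^r)|\ge\eta d_i^r\quad\forall i,\ \forall r<S. \tag{5.1}$$

We also have $\|\nabla B_i\|\le\rho_i/(4n)$ and $\|\nabla^2B_i\|\le1/(4n)$. Thus the eigenvalues of $\nabla^2F$ lie in $[3/4,5/4]$, so $f$ is strongly convex and satisfies (1.2) with $L=1$. Moreover,

$$|h_i(y)-h_i(y')|\le2|y-y'|_i,\qquad|\partial_iF(y)-h_i(y)|\le\rho_{i-1}/4. \tag{5.2}$$

The equation $\nabla F(y^*)=0$ gives $\|x^*\|\le\|y^*\|\le1/4$, and so $\phi(x^0)\le5/4$.

Suppose that the conclusion fails for some $r<S$. From now on, consider only the iterates with indices $0,\dots,r$. They satisfy $\|x^j\|\le2R$.

Call an iterate $y$ *$i$-settled* if $|h_i(y)|\le\rho_{i-1}$. Since $x^r$ is $\epsilon$-optimal,

$$\|\nabla F(y^r)\|^2\le\tfrac52\bigl(F(y^r)-F(y^*)\bigr)\le10m_1^2\epsilon\le\omega^2/4.$$

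By (5.2), $y^r$ is $n$-settled.

*An unsettled coordinate freezes the later ones.* A step from $y$ changes $x_j$ by $-\lambda m_j\partial_jF(y)$, where $\lambda=\alpha/(2m_1^2)$. Suppose that $i<n$ and that $y$ is not $i$-settled. By (5.2), $|\partial_iF(y)|\ge\omega^n/2$. The step changes $x_i$ by at most $4R$, so $\lambda\le8R/(m_i\omega^n)$.

Also $|\partial_jF(y)|\le3Rm_j$. For $j>i$, the step therefore changes $y_j$ by at most

$$\frac{24R^2m_{i+1}^3}{m_i\omega^n}=24R^2\omega^{n+1}.$$

For small $\epsilon$, we have $24\sqrt nR^2S\omega\le1$. Consequently,

$$|y^{j'}-y^{j}|_{i+1}\le\omega^n\quad\text{if } j\le j'\text{ and none of }y^{j},\dots,y^{j'-1}\text{ is }i\text{-settled}. \tag{5.3}$$

*Settling requires visits at all intermediate scales.* Let $p$ be an $i$-settled iterate, and let $\rho_{i-1}<b\le\eta\rho_i$. If an iterate $y$ has $|h_i(y)|<b$, then (5.1) provides an earlier iterate $y'$ with $|y-y'|_i<b/\eta$. Starting from $p$, repeat this until $|h_i|\ge b$. The indices decrease, so fewer than $S$ moves are needed. By (5.2), we reach an iterate $p(b)$, earlier than $p$, with

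$$b\le|h_i(p(b))|\le3b/\eta,\qquad|p(b)-p|_i\le Sb/\eta. \tag{5.4}$$

*Counting.* Set

$$H=20S/\eta=80C_0nS^2,\qquad\Lambda=\lfloor\ln(1/\omega)/\ln H\rfloor-1.$$

For small $\epsilon$, we have $\ln H\le3n\ln\ln(1/\epsilon)$. Hence $\Lambda\ge\ln(1/\omega)/(4n\ln\ln(1/\epsilon))$, and so

$$\Lambda^n>S. \tag{5.5}$$

Let $N_i$ be the largest number of $i$-settled iterates whose pairwise $|\cdot|_i$-distances are at least $\rho_i$. We know that $N_n\ge1$.

Take a family attaining $N_i$. For each member $p$, form the iterates $p(b_l)$ with $b_l=H^l\rho_{i-1}$, $l=1,\dots,\Lambda$. These values are allowed, because $Sb_l/\eta\le\rho_i/20$. If $l<l'$, then (5.2) and (5.4) give

$$|p(b_l)-p(b_{l'})|_i\ge\tfrac12\,(b_{l'}-3b_l/\eta)\ge3\rho_{i-1}.$$

Iterates arising from different members of the family are at distance at least $0.9\rho_i\ge3\rho_{i-1}$. We have thus found $\Lambda N_i$ iterates with pairwise $|\cdot|_i$-distances at least $3\rho_{i-1}$. For $i=1$, this shows that $S\ge\Lambda N_1$.

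For $i>1$, observe that

$$|p(b_l)-p|_i\ge\tfrac12(b_l-\rho_{i-1})>\omega^n.$$

By (5.3), an $(i-1)$-settled iterate occurs at or after $p(b_l)$ and before $p$. The first such iterate is within $\omega^n\le\rho_{i-1}$ of $p(b_l)$ in $|\cdot|_i$. Replace each $p(b_l)$ by this iterate. We obtain $\Lambda N_i$ iterates that are $(i-1)$-settled and have pairwise distances at least $\rho_{i-1}$ in $|\cdot|_i$, and hence in $|\cdot|_{i-1}$.

Thus $N_{i-1}\ge\Lambda N_i$ for every $i>1$. It follows that $S\ge\Lambda^n$, contradicting (5.5). □

Call a rule *$R$-stable* if, on every problem (1.1)–(1.2) with $\mathcal X^*\neq\emptyset$, its iterates satisfy $\|x^r-x^*\|\le R\|x^0-x^*\|$ for all $x^*\in\mathcal X^*$. The rule of §3 is 2-stable. Theorems 4.3 and 5.1 therefore combine as follows.

**COROLLARY 5.2.** *Fix $n\ge1$ and $R\ge2$. Let $\mathcal C_n(\epsilon)$ be the least worst-case number of iterations needed to reach an $\epsilon$-optimal iterate, over all deterministic $R$-stable stepsize rules for (1.3). Then*

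$$n\le\liminf_{\epsilon\downarrow0}\frac{\ln\mathcal C_n(\epsilon)}{\ln\ln(1/\epsilon)}\le\limsup_{\epsilon\downarrow0}\frac{\ln\mathcal C_n(\epsilon)}{\ln\ln(1/\epsilon)}\le114(n+1).$$

The hard instances have the form (1.4), with $E=I$ and no constraints. For $n\ge2$, the linear rate of [LuT93] thus cannot be made to depend on the dimension alone by any deterministic stable choice of stepsizes.

## 6. Concluding remarks

In fixed dimension, gradient projection needs no error bound to attain a complexity polylogarithmic in the accuracy. For deterministic stable rules, the power of the logarithm grows linearly with the dimension. Two further points help to place these results.

1. *Memory.* A bound of the form $(C\log(1/\epsilon))^n$ also arises for the low-memory cutting plane method of [BZJ23], which recurses over coordinates. Our recursion does not choose its directions. Besides the vectors needed for one step (2.2), it stores only a constant number of scalars for each active call.

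2. *Variational inequalities.* Theorem 4.3 does not extend to the strongly monotone variational inequalities discussed in [LuT93, §6]. For $G(x)=(\sigma x_1+x_2,\ \sigma x_2-x_1)$ on $\Re^2$, every stepsize gives $\|x-\alpha G(x)\|^2\ge\|x\|^2/(1+\sigma^2)$. Halving the residual then takes $\Omega(\sigma^{-2})$ iterations as $\sigma\downarrow0$.

Several questions remain. We have not tried to optimize the factor 114, and the limit in Corollary 5.2 may well equal $n$. We do not know whether the lower bound persists for randomized rules, or for rules whose iterates may travel arbitrarily far from the minimizers. For (1.4) with general constraints, it would also be useful to have an exponent governed by the rank of $E$, since in routing problems the rank is typically much smaller than the nullity.
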